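\documentclass[11pt,a4paper]{article}
\usepackage{jheppub}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\crs}{\operatorname{cr}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\an}{\mathsf{a}}
\newcommand{\st}{\mathsf{S}}

\title{A chord interpretation of the genus expansion of the double-scaled SYK matrix model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{We study the genus expansion of the one-matrix model whose leading density of states is that of the double-scaled Sachdev--Ye--Kitaev model. We consider oriented surfaces with at least one insertion of the Hamiltonian on each boundary, and closed oriented surfaces of genus at least two. On each of them we prove, as an identity of power series in $q$, that the Feynman diagrams sum to chord diagrams that fill the surface. Chords may now be closed curves, and every crossing has weight $q$. The identity preserves the geodesic length of every homotopy class. The proof starts from Budd's theorem for the disk and glues along geodesics, using a refinement of the product of squared Lanczos coefficients. On the cylinder, the result explains the relation $b_{n+1}^2-b_n^2=q^n$ through $n$ closed chords. In general, it identifies the objects counted by the $q$-deformed Weil--Petersson volumes. It also gives the exact generating function of filling systems of curves on a closed surface by crossing number, up to mapping classes and with symmetry factors. As a consequence, the number of types of primitive closed curves with at most $k$ self-crossings in fixed genus $g\geq2$ is $\exp[(2\pi+o(1))\sqrt{(g-1)k}]$.}

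\begin{document}
\maketitle

\section{Introduction}
The moments of the double-scaled Sachdev--Ye--Kitaev (DSSYK) Hamiltonian are sums over chord diagrams in a disk, with a factor $q$ for each crossing~\cite{Berkooz}. The number of chords through a slice is the position on the Krylov chain of the infinite-temperature thermofield double state, and it serves as the length of the dual wormhole~\cite{Lin,RSSS}. To include other topologies, one replaces the Hamiltonian by a random matrix with the same leading density of states~\cite{JKMS}. The genus expansion of this matrix model produces $q$-deformed Weil--Petersson volumes~\cite{Okuyama}, which tend to the volumes of JT gravity as $q\to1$~\cite{GMM,DN}. Its Feynman diagrams, however, have vertices of every even degree with alternating signs, and no chords are visible in them. Chord configurations on the cylinder have been considered~\cite{Beccaria}, but to our knowledge no chord description has been found for a general topology.

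A second line of work connects these models to geodesic distance in maps. The Lanczos coefficients of a planar one-matrix model are generating functions for maps with two points at a prescribed distance~\cite{BDG,BG,Qu}. Qu observed that for DSSYK the generating function at distance $n$ is just $b_{n+1}^2-b_n^2=q^n$. Ref.~\cite{Qu} asks for an explanation in terms of chords, and also for the role of maps of higher genus. For the disk, Budd proved that the maps sharing the boundary metric of a chord diagram have exactly the DSSYK weight of that diagram, and asked whether other topologies admit an analogue~\cite[Question~3]{Budd}. In the opposite direction, it is known that an even-valent graph on a closed surface has the same geodesic lengths as some system of curves~\cite{dGS}, but this says nothing about weights.

Here we establish the correspondence for all oriented surfaces with at least one insertion on each boundary, and for all closed oriented surfaces of genus at least two. The rule is suggested by the formula $q^n$, which is the weight of $n$ closed chords winding around a cylinder and crossing one open chord. A chord diagram on a surface consists of arcs that pair the insertions, together with any number of primitive closed curves, all taken up to homotopy. We prove that
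\begin{equation}\label{intro}
\bigl\langle\Tr H^{k_1}\cdots\Tr H^{k_s}\bigr\rangle_c
=\sum_{g\geq0}N^{2-2g-s}\sum_{\gamma}q^{\crs(\gamma)}
\end{equation}
as a power series in $q$. The inner sum runs over the chord diagrams that fill the surface of genus $g$, up to mapping classes, and $\crs(\gamma)$ is the minimal number of crossings. The identity remains true when the geodesic lengths of all homotopy classes are recorded. Geodesic distance is therefore chord number at every genus. At fixed genus, the chord sum has positive terms and converges for all $0<q<1$.

We apply the result to the cylinder, the pair of pants and closed surfaces. Read from right to left, it solves a counting problem in topology. The systems of non-peripheral primitive curves with $k$ crossings on a pair of pants are as numerous as the partitions of $k$ in three colors. On a closed surface of genus $g\geq2$, the generating function of filling systems is, up to a constant term, a quasimodular form divided by $(q;q)_\infty^{6g-6}$. The Weil--Petersson volume appears in the asymptotics of its coefficients. Aougab and Souto bounded the number of types of curves with at most $k$ self-crossings between two different exponentials of $\sqrt k$~\cite{AS}. We determine the exact rate.

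Section~\ref{sec:model} defines maps and chord diagrams on surfaces and states the main theorem. In section~\ref{sec:cut} we cut maps along geodesics, and in section~\ref{sec:networks} we derive the corresponding rules for chords. Section~\ref{sec:proof} combines them into the proof. Sections~\ref{sec:planar} and~\ref{sec:closed} contain the applications, and section~\ref{sec:outlook} discusses open questions.

\section{Matrix model and geodesic lengths}\label{sec:model}
Let $H$ be an $N\times N$ Hermitian matrix with weight $e^{-N\Tr V(H)}$, where~\cite{JKMS}
\begin{equation}\label{potential}
V'(\lambda)=\lambda-\sum_{k\geq1}t_{2k}\lambda^{2k-1}
=2\sqrt{1-q}\sum_{l\geq1}(-1)^{l-1}q^{l(l-1)/2}\,
T_{2l-1}\!\left(\frac{\sqrt{1-q}}{2}\lambda\right)
\end{equation}
and $T_l$ is the Chebyshev polynomial of the first kind. The leading density of states has Lanczos coefficients $b_n^2=(1-q^n)/(1-q)$. Since $t_2=O(q)$ and $t_{2k}=O(q^{k(k-1)/2})$, finitely many Feynman diagrams contribute to a correlator at each order in $q$. We work with formal power series in $q$ unless convergence is stated.

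Let $\Sigma$ be a compact connected oriented surface, other than the sphere or the torus, with finitely many marked boundary points called \emph{legs}. We call $\Sigma$ \emph{admissible} if every boundary circle carries a leg. This includes closed surfaces of genus at least two. Its universal cover is $\widetilde\Sigma$, and $\Mod(\Sigma)$ is its orientation-preserving mapping class group, with the boundary fixed pointwise.

A \emph{drawing} is a finite graph embedded in $\Sigma$, with one edge ending at each leg and with interior vertices of positive even degree. Closed loops without vertices are allowed. Drawings are taken up to isotopy fixing the boundary. A drawing $G$ is a \emph{map} if the complement of $G\cup\partial\Sigma$ is a union of open disks, and its weight is $w(G)=\prod_v t_{\deg v}$. For $k_j\geq1$, write
\begin{equation}
\bigl\langle\Tr H^{k_1}\cdots\Tr H^{k_s}\bigr\rangle_c=\sum_gN^{2-2g-s}W_g(k_1,\dots,k_s),
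\qquad
\log\frac{Z(q)}{Z(0)}=\sum_gN^{2-2g}F_g,
\end{equation}
where $Z$ is the partition function. By Wick's theorem, $W_g$ is the sum of $w(G)$ over the $\Mod(\Sigma)$-orbits of maps on the surface of genus $g$ with $k_j$ legs on its $j$th boundary. For $g\geq2$, $F_g$ is the corresponding sum of $w(G)/|\Stab G|$ on the closed surface~\cite{Eynard}.

The \emph{length} of a curve that avoids the vertices is its number of crossings with $G$. The \emph{length function} of $G$ gives the minimal length in each homotopy class of paths between boundary points other than legs, and in each free homotopy class of closed curves. We denote it by $[G]$ and treat it as a formal symbol. It is \emph{filling} if every noncontractible closed curve has positive length, as is the case for a map.

A map has finitely many classes of bounded length, up to sliding endpoints between legs, because they are represented by walks in its finite dual graph. The stabilizer of $[G]$ in $\Mod(\Sigma)$ permutes these classes and is therefore finite. It is trivial if $\partial\Sigma\neq\emptyset$, since $\Mod(\Sigma)$ is then torsion-free~\cite{FM}. Hence finitely many maps share a length function at each order in $q$, and we can define
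\begin{equation}\label{Zdef}
\cZ(\Sigma)=\sum_{\text{maps }G}w(G)\,[G].
\end{equation}

Length functions are local. If the boundary of a subsurface is transverse to $G$, then $[G]$ depends on the part of $G$ inside it only through the length function of that part. Indeed, each passage of a curve through the subsurface can be replaced by a shortest homotopic one. Sums such as Eq.~\eqref{Zdef} can therefore be glued, and an identity between such sums can be applied inside any larger drawing.

We call a curve \emph{geodesic} if every subpath of its lift to $\widetilde\Sigma$ is shortest. The same term applies to a side of a surface, whose length is its number of legs. We use two standard facts.
\begin{enumerate}
\item[(i)] A shortest noncontractible closed curve is geodesic. In the annular cover associated with it, a curve winding $k$ times splits at its self-crossings into simple curves, at least $k$ of which go around the annulus. No power of the curve can therefore be shortened.
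\item[(ii)] Disjoint simple arcs, or a noncontractible simple closed curve, have disjoint simple geodesic representatives. If shortest representatives intersect, they form an embedded monogon or bigon~\cite{HS}. Deleting the monogon or exchanging the sides of the bigon removes intersections without increasing the total length.
\end{enumerate}

A \emph{chord diagram} $\gamma$ on $\Sigma$ consists of a pairing of the legs, a homotopy class of arcs for each pair, and a finite multiset of \emph{closed chords}. A closed chord is an unoriented free homotopy class of noncontractible curves that is primitive, meaning that it is not a proper power. It may be parallel to a boundary. Chords may cross themselves and each other.

Curves in general position form a drawing with four-valent vertices. We call it \emph{taut} if the lifts of the curves are embedded and any two lifts cross at most once. Every chord diagram has a taut drawing. To obtain one, choose a hyperbolic metric with strictly convex boundary, take hyperbolic geodesics, use parallel copies for repeated chords, and perturb slightly. This metric also compactifies $\widetilde\Sigma$ to a closed disk, on whose boundary every lifted chord has two ends.

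\begin{lemma}\label{taut}
All taut drawings of $\gamma$ have the same number of crossings $\crs(\gamma)$, which is the least possible, and the same length function $[\gamma]$. The minimal length of a path is the number of lifted chords that separate the endpoints of its lift. Moreover, $[\gamma]$ determines $\gamma$.
\end{lemma}

\begin{proof}
Two lifts with linked ends cross in every drawing. In a taut drawing they cross once, and other pairs do not cross. For lifts with the same ends, this is because their crossings would repeat periodically.

Suppose that a lifted path crosses a lifted chord $L$ twice. Every other lifted chord that meets $L$ between two successive such crossings separates these two points, so it also meets the path between them. Running alongside $L$ therefore shortens the path. Hence a shortest path crosses exactly the separating chords. By fact (i), the same argument applies to closed curves.

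If $\partial\Sigma\neq\emptyset$, let $x,y,z,u$ be points of $\partial\widetilde\Sigma$ in cyclic order, and let $d$ denote minimal length. The number of lifted chords from the interval $[x,y]$ to the interval $[z,u]$ is $\frac12[d(x,z)+d(y,u)-d(y,z)-d(u,x)]$. Such points are dense in the boundary circle of the compactification, so these numbers determine $\gamma$. On a closed surface we use Otal's theorem that a geodesic current, and in particular a multiset of primitive curves, is determined by its intersection numbers with closed curves~\cite{Otal}.
\end{proof}

In particular, a side is geodesic for $[\gamma]$ exactly when no lifted chord has both ends on one lift of that side. We say that $\gamma$ is filling if $[\gamma]$ is filling, or equivalently if its taut drawings are maps. Our main result is the following.

\begin{theorem}\label{main}
For the potential~\eqref{potential} and every admissible surface $\Sigma$,
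\begin{equation}\label{maineq}
\sum_{\mathrm{maps}\ G}w(G)\,[G]=\sum_{\mathrm{filling}\ \gamma}q^{\crs(\gamma)}\,[\gamma].
\end{equation}
In particular, the maps with the same geodesic lengths as a filling chord diagram $\gamma$ have total weight $q^{\crs(\gamma)}$.
\end{theorem}

When $\Sigma$ is a disk, every chord diagram is filling. Eq.~\eqref{maineq} is then Theorem~1 together with Proposition~3 of Ref.~\cite{Budd}, stated for the dual maps. We take this case as our input. It is the only place where the explicit couplings enter the proof.

\section{Cutting along geodesics}\label{sec:cut}
We now express $\cZ(\Sigma)$ through a simpler surface $\Sigma'$. If $\Sigma$ has boundary, fix disjoint simple arcs $C_1,\dots,C_r$ that cut it into a disk $\Sigma'$. If $\Sigma$ is closed, let $r=1$ and let $C_1$ be a nonseparating simple closed curve, so that $\Sigma'$ has two boundary circles.

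In planar maps, one usually cuts along leftmost geodesics~\cite{BG}. On a general surface such geodesics can cross each other or themselves, so we sum over all choices with signs. A \emph{geodesic cut} of a map $G$ is a family of disjoint simple geodesic curves, consisting of $k_j+1\geq1$ curves parallel to $C_j$ for each $j$. We require each of the $k_j$ \emph{strips} between consecutive parallel curves to contain a vertex of $G$. Cuts are taken up to isotopy preserving $G$. They exist by fact (ii), and there are finitely many because their curves have fixed lengths.

\begin{lemma}\label{euler}
For every map $G$ on an admissible surface,
\begin{equation}\label{eulereq}
\sum_{\mathrm{geodesic\ cuts}}(-1)^{k_1+\dots+k_r}=1.
\end{equation}
\end{lemma}

\begin{proof}
We show that the cuts label the cells of a contractible complex.\footnote{This complex is a two-dimensional relative of the Kakimizu complex of minimal Seifert surfaces, whose contractibility was proved in Ref.~\cite{PS}.} Let $T$ be the tree with a vertex for each lift of $\Sigma'$ and an edge of unit length for each lift of a curve $C_j$. Collapsing the lifts of $\Sigma'$ gives a $\pi_1(\Sigma)$-equivariant projection $\phi:\widetilde\Sigma\to T$.

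Consider all equivariant functions $f$ from the lifted vertices of $G$ to the points of $T$. They form a finite product of copies of $T$. Extend $f$ by $\phi$ on $\partial\widetilde\Sigma$ and by shortest paths along the lifted edges. Let $E(f)$ be the total length of the images of the edges, with one lift for each edge of $G$. Distance in a tree is convex, so $E$ is convex.

Let $p$ be a point inside an edge of $T$ of type $j$ that is not the image of a vertex. Let $\delta(p)$ be the set of lifted edges whose images pass through $p$, taken modulo the stabilizer of $p$. Integrating over one edge of $T$ of each type gives
\begin{equation}
E(f)=\sum_{j=1}^r\int|\delta(p)|\,dp.
\end{equation}
The boundary of a lifted face passes through $p$ an even number of times, so the duals of the edges in $\delta(p)$ join into curves. One of these curves is homotopic to $C_j$. For an arc, this holds because $\partial\widetilde\Sigma$ passes through $p$ exactly twice, at the ends of the corresponding lift of $C_j$. For a closed curve, work in the annulus $\widetilde\Sigma/\Stab p$. Only finitely many of its vertices are sent to different sides of $p$ by $f$ and $\phi$, so $\delta(p)$ separates its two ends.

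It follows that $|\delta(p)|\geq n_j$, where $n_j$ is the minimal length in the class of $C_j$. Equality holds exactly when $\delta(p)$ is the set of edges crossed by a single geodesic curve in this class. Thus $E\geq\sum_jn_j$.

Now take a geodesic cut and numbers $0<x_{j1}<\dots<x_{jk_j}<1$. Send the vertices in each lift of $\Sigma'$ to the corresponding vertex of $T$. Send those in the $i$th strip of type $j$ to the point at position $x_{ji}$ on the corresponding edge. This function has $E=\sum_jn_j$ and is therefore a minimizer.

Conversely, let $f$ be a minimizer. The images of the vertices divide each edge of $T$ into finitely many intervals. Choose a point $p$ in each interval, equivariantly. A geodesic visits a lifted face at most once, so the boundary of that face contains either two preimages of $p$ or none. The pairs belonging to different points $p$ and $p'$ are unlinked, because $p'$ lies on one side of $p$ in the tree. They can therefore be joined by disjoint segments inside the face, uniquely up to isotopy. The segments form a geodesic cut, and this construction is inverse to the preceding one.

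The set of minimizers is thus a finite cell complex, with one cell of dimension $\sum_jk_j$ for each geodesic cut. It is nonempty and convex, hence contractible. Eq.~\eqref{eulereq} states that its Euler characteristic is one.
\end{proof}

Suppose first that $\Sigma$ has boundary. For $\boldsymbol n=(n_1,\dots,n_r)$, let $\cZ_{\boldsymbol n}(\Sigma')$ be the sum~\eqref{Zdef} over the maps on $\Sigma'$ for which both copies of each $C_j$ are geodesic sides of length $n_j$. Let $\st_n$ be the sum over the maps in a rectangle with two opposite geodesic sides of length $n$ and no other legs. Strips are multiplied by concatenation. The only strip without vertices is the identity, so $\st_n=1+O(q)$ is invertible.

If $\Sigma$ is closed, the strips are annuli, and we must also fix the freedom of turning a cut circle by whole steps $2\pi/n$. Turning one circle of an annulus defines a free action of $\mathbb Z$ on the length functions of maps. Turning the two circles of $\Sigma'$ defines a free action of $\mathbb Z^2$. Both are free because a power of any nonzero element is a nontrivial product of Dehn twists.

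For the annulus, choose one length function in each orbit of the second circle, including the identity strip. For $\Sigma'$, choose a set that meets each orbit of the first circle once and is invariant under turning the second. Call the chosen length functions \emph{centered}. In the closed case, we define $\st_n$ and $\cZ_n(\Sigma')$ as before for $n\geq1$, keeping only centered terms.

\begin{proposition}\label{gluing}
Let $\circ$ denote gluing, and let $\doteq$ denote equality of the coefficients of all filling length functions. For every admissible $\Sigma$,
\begin{equation}\label{gluingeq}
\cZ(\Sigma)\doteq\sum_{\boldsymbol n}\cZ_{\boldsymbol n}(\Sigma')\circ
\bigl(\st_{n_1}^{-1}\otimes\dots\otimes\st_{n_r}^{-1}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
A geodesic cut divides a map into a map on $\Sigma'$ and a sequence of strips for each $j$, all with geodesic sides. For arcs, these pieces are determined up to isotopy. For a closed curve, there is one integer of turning for each of the $k_1+1$ circles. The first is fixed by centering the piece on $\Sigma'$, and the others are fixed in turn by centering the strips.

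Conversely, glue any such pieces into a drawing $G$. The lifted pieces are arranged along a tree. A path with both ends on a lifted cut curve can be pushed back onto that curve without becoming longer, starting from the most distant piece that it visits. The cut curves are therefore geodesic in $\Sigma$.

Suppose that $[G]$ is filling but $G$ is not a map. Then some contractible simple curve disjoint from $G$ encloses a component of $G$. This component meets a cut curve, since the pieces are maps. The cut curve could be shortened by going around it, which is a contradiction.

The tuples of pieces with filling $[G]$ thus correspond bijectively to maps with a geodesic cut. Insert Eq.~\eqref{eulereq} into Eq.~\eqref{Zdef}. The strips along $C_j$ then sum to $\sum_k(-1)^k(\st_{n_j}-1)^k=\st_{n_j}^{-1}$.
\end{proof}

\section{Chord networks}\label{sec:networks}
We next derive two identities that involve only chords. A permutation $\sigma$ of $n$ objects is a chord diagram in a rectangle, with one crossing for each inversion. Define the box
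\begin{equation}\label{box}
\hh_n=\sum_{\sigma\in S_n}q^{\operatorname{inv}(\sigma)}\,[\sigma].
\end{equation}
If every length function is replaced by $1$, this becomes
\begin{equation}\label{norm}
h_n=\prod_{j=1}^n\frac{1-q^j}{1-q}=b_1^2\,b_2^2\cdots b_n^2,
\end{equation}
the squared norm of the $n$th monic Krylov polynomial. Thus $\hh_n$ is a version of this norm that retains the metric of the strip.

The boxes $\hh_n$ and $\hh_n^{-1}$ are unchanged by a half-turn of the rectangle. They also slide past any strand that crosses all $n$ of their strands. Indeed, placing a permutation before or after such a strand gives two taut drawings of the same chord diagram in a disk.

On an annulus with $n\geq1$ legs on each circle, let $\an_n$ be the sum of $q^{\crs(\gamma)}[\gamma]$ over the diagrams in which every open chord joins the two circles. Such a diagram consists of some closed chords and a periodic permutation, that is, a bijection of $\mathbb Z$ with $\sigma(i+n)=\sigma(i)+n$. Its \emph{displacement} is the integer $\frac1n\sum_{i=1}^n(\sigma(i)-i)$. Turning a circle by one step changes the displacement by one. Let $\an_n^0$ be the part of $\an_n$ with displacement zero.

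The first identity collects parallel chords. Let the legs of a surface be grouped into disjoint \emph{blocks}, each a boundary interval or a whole boundary circle. We allow circles only when the Euler characteristic is negative. Consider the diagrams in which no lifted chord has both ends on one lifted block. Call two of them equivalent if they differ by sliding ends within blocks and by closed chords parallel to circular blocks.

An equivalence class $\beta$ consists of closed chords and \emph{bands}. A band of width $m$ is the set of all $m$ chords whose lifts join a given pair of lifted blocks. Shrink the blocks to points or cusps and take hyperbolic geodesics. This gives a taut drawing of $\beta$ in which the chords of a band are parallel, and in which lifted bands with a common block do not cross. Let $\crs(\beta)$ be its number of crossings. Let $B_\beta$ be this drawing with $\hh_m^{-1}$ inserted in each band of width $m$, with $\hh_n$ at each interval block with $n$ legs, and with $\an_n$ at each circular block with $n$ legs.

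\begin{lemma}\label{bundle}
For each class $\beta$,
\begin{equation}\label{bundleeq}
\sum_{\gamma\in\beta}q^{\crs(\gamma)}[\gamma]=q^{\crs(\beta)}B_\beta.
\end{equation}
Restricting to displacement zero at a circular block replaces its $\an_n$ by $\an_n^0$.
\end{lemma}

\begin{proof}
Each $\gamma\in\beta$ is obtained uniquely from the drawing of $\beta$ by the following insertions. In each band we insert a permutation. At each block we insert a shuffle, meaning a permutation that preserves the order within each band end. At a circular block the shuffle is periodic, and we also insert any number of parallel closed chords.

The result is taut. Two lifted chords of one lifted band can cross only in its permutation. Two that share exactly one lifted block can cross only in its shuffle. An inserted closed chord crosses each chord of its lifted block once. All other pairs can cross only in the drawing of $\beta$. Hence the numbers of crossings add.

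Every permutation at a block factors uniquely into a shuffle and permutations of the band ends, and the inversions add. The insertions at the block therefore sum to $\hh_n$, or to $\an_n$, followed by $\hh_m^{-1}$ on each band end. This factorization preserves the displacement. After sliding the boxes, each band carries $\hh_m^{-1}\hh_m\hh_m^{-1}=\hh_m^{-1}$.
\end{proof}

The second identity removes the inverse boxes. A \emph{network} $\cN$ has disjoint rectangles called \emph{junctions}, each containing a box $\hh_n$. They are joined by bands of parallel strands, and a band of width $m$ contains $\hh_m^{-1}$. Each band end is attached to one of the two sides of a junction or, if $m=1$, to a leg. The widths on each side of a junction add up to $n$. Bands may cross transversally, and the network may also contain closed curves without boxes. Let $\crs(\cN)$ be the number of crossings of strands outside the boxes.

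A \emph{route} follows bands and passes through junctions from one side to the other. It is either closed or runs from a leg to a leg. The closed curves without boxes also count as routes. A \emph{routing} is a multiset of unoriented routes, none a proper power, that uses each band of width $m$ exactly $m$ times and each curve without boxes once. The network is \emph{taut} if lifted routes are embedded, and any two are disjoint, meet in one crossing, or meet in one common stretch.

\begin{lemma}\label{network}
For a taut network,
\begin{equation}\label{networkeq}
q^{\crs(\cN)}\,\cN=\sum_{\mathrm{routings}}q^{\crs(D)}\,[D],
\end{equation}
where $D$ is a taut drawing of the curves of the routing.\footnote{For one junction with consistently oriented bands, the count of routings is the Gessel--Reutenauer correspondence between words and multisets of primitive necklaces~\cite{GR}. The drawings are then of the kind that occurs in Lorenz braids~\cite{BW}. The step used in the proof is a form of train track splitting.}
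\end{lemma}

\begin{proof}
We use induction on $\Phi=\sum_{\text{junctions}}\binom n2+\sum_{\text{bands}}\binom m2$.

Suppose that every junction has a single band end on each side. Then the network consists of single strands and of cycles in which $\hh_m$ and $\hh_m^{-1}$ alternate. The boxes cancel around each cycle. Since the surface is oriented, $m$ parallel copies of one closed route remain. This is the only routing, and its drawing is taut.

Otherwise, apply Lemma~\ref{bundle} inside every junction, using the band ends as blocks. The classes are labeled by the numbers $\kappa_{ij}$ of strands that go from the $i$th band end on one side to the $j$th band end on the other. Each old band now carries $\hh_m\hh_m^{-1}\hh_m=\hh_m$, and we regard this box as a new junction. Bands ending at legs cause no exception, since $\hh_1=1$. The new junctions are joined by bands of widths $\kappa_{ij}$, which contain $\hh_{\kappa_{ij}}^{-1}$. We obtain
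\begin{equation}
q^{\crs(\cN)}\,\cN=\sum_\kappa q^{\crs(\cN_\kappa)}\,\cN_\kappa.
\end{equation}
At least one junction has been divided into two or more bands, so each $\cN_\kappa$ has smaller $\Phi$. A routing of $\cN$ determines the numbers $\kappa_{ij}$, and the routings with given $\kappa$ are exactly those of $\cN_\kappa$.

It remains to check that $\cN_\kappa$ is taut. Its routes follow old routes, so their lifts are embedded, and only pairs with a common stretch are affected. If this stretch was a single junction, it is replaced by at most one crossing. If it contained a band, it is shortened. At each end of the stretch, the two routes then pass through the old junction in bands with a common block, and these do not cross. The induction hypothesis therefore applies to every $\cN_\kappa$.
\end{proof}

\section{Chord interpretation}\label{sec:proof}
We can now prove Theorem~\ref{main} by turning the right-hand side of Eq.~\eqref{gluingeq} into a sum of taut networks.

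\begin{proof}[Proof for surfaces with boundary]
Here $\Sigma'$ and the strips are disks. Budd's theorem gives $\st_n=\hh_n$. It also expresses $\cZ_{\boldsymbol n}(\Sigma')$ as the sum over the chord diagrams in which no chord has both ends on one cut side.

Apply Lemma~\ref{bundle}, taking as blocks the cut sides and the individual legs of $\Sigma$. After gluing, the arc $C_j$ carries $\hh_{n_j}\hh_{n_j}^{-1}\hh_{n_j}=\hh_{n_j}$. Thus
\begin{equation}\label{tonetworks}
\cZ(\Sigma)\doteq\sum_{\boldsymbol n,\beta}q^{\crs(\cN_\beta)}\,\cN_\beta,
\end{equation}
where $\cN_\beta$ has the bands of $\beta$ and a junction on each arc with $n_j>0$.

A lifted route follows a path without backtracking in the tree $T$, so it is embedded. Two such paths meet in a connected set. If they share only a vertex, the routes cross at most once. If they share edges, the routes have one common stretch, and they leave it through bands with a common block, which do not cross. Hence $\cN_\beta$ is taut.

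Every open or closed chord is described by a unique reduced word in the arcs $C_j$. This word is cyclic for a closed chord, and primitive chords correspond to primitive words. A chord diagram on $\Sigma$ therefore determines $\boldsymbol n$, $\beta$ and a routing of $\cN_\beta$, and it is determined by them. By Lemma~\ref{network}, the right-hand side of Eq.~\eqref{tonetworks} is the sum of $q^{\crs(\gamma)}[\gamma]$ over all chord diagrams. Keeping the filling terms gives Eq.~\eqref{maineq}.
\end{proof}

\begin{proof}[Proof for closed surfaces]
The theorem is now available for the annulus and for $\Sigma'$. Use the two circles of $\Sigma'$ as blocks, and fix a drawing of each class $\beta$. We choose the centered chord diagrams to be those with displacement zero, measured at the first circle in the case of $\Sigma'$. By Lemma~\ref{taut}, this is a condition on length functions. All other length functions have coefficient zero, so their centering does not matter.

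We then have $\st_n=\an_n^0$. We may add the non-filling diagrams on $\Sigma'$ to Eq.~\eqref{gluingeq}, because a noncontractible curve of length zero in $\Sigma'$ remains one in $\Sigma$. By Lemma~\ref{bundle}, each class $\beta$ contributes its bands, with boxes $\hh_m^{-1}$, glued to an annulus that carries
\begin{equation}
\an_n^0\,(\an_n^0)^{-1}\an_n=\an_n.
\end{equation}
Apply Lemma~\ref{bundle} once more in this annulus, with the band ends as interval blocks. Each band of $\beta$ becomes a junction. We obtain a sum of networks labeled by $n$, $\beta$ and a class $\beta'$ on the annulus, each with weight $q^{\crs(\cN)}$. These rearrangements take place at fixed $\beta$ and fixed displacement, where there are finitely many terms at each order in $q$.

The networks are taut. A lifted route that meets a junction again follows a path without backtracking in $T$. If two such paths share only a vertex, the routes cross at most once, in a lift of $\Sigma'$. If they share exactly one edge, the routes cross at most once, in a lift of the annulus. If they share more, the routes have one common stretch and no crossing, because bands with a common block do not cross. A closed curve without boxes lifts into a single piece, where the drawing is taut.

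Finally, a primitive closed curve on $\Sigma$ is of exactly one of three kinds. It is homotopic to $C_1$, or it is homotopic to a unique non-peripheral closed chord of $\Sigma'$, or it translates along a line in $T$. The first two kinds are the closed chords of $\beta'$ and $\beta$, respectively. For the third kind, the line determines the curve. Its pairs of consecutive edges specify bands of $\beta$, and its triples specify bands of $\beta'$. Hence the chord diagrams that cross $C_1$ correspond bijectively to the choices of $n\geq1$, $\beta$, $\beta'$ and a routing. Every filling diagram crosses $C_1$, so Lemma~\ref{network} gives Eq.~\eqref{maineq}.
\end{proof}

To return to the matrix model, sum Eq.~\eqref{maineq} over the orbits of length functions, dividing each coefficient by the order of its stabilizer. The orbit--stabilizer formula gives the following.

\begin{corollary}\label{correlators}
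Let the sums run over the mapping class orbits of filling chord diagrams. For $k_j\geq1$ in the first formula, and for $g\geq2$ in the second,
\begin{equation}\label{WF}
W_g(k_1,\dots,k_s)=\sum_\gamma q^{\crs(\gamma)},
\qquad
F_g=\sum_\gamma\frac{q^{\crs(\gamma)}}{|\Stab\gamma|}.
\end{equation}
The sums over maps and over chord diagrams remain equal when any mapping class invariant function of the geodesic lengths is inserted.
\end{corollary}

For example, the length of the shortest wormhole between two boundary points may be replaced, at every genus, by the least number of chords crossed by a slice joining them.

The left-hand sides of Eq.~\eqref{WF} are known. In the variable $x=\sqrt{1-q}\,\lambda$, the leading density of states is $M(x)\sqrt{4-x^2}/2\pi$, where
\begin{equation}\label{moments}
M(x)=(q;q)_\infty^3\sum_{k\geq0}e_k\,(4-x^2)^k,
\qquad
e_k=\sum_{0<m_1<\dots<m_k}\ \prod_{i=1}^k\frac{q^{m_i}}{(1-q^{m_i})^2},
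\end{equation}
and $(q;q)_\infty=\prod_{m\geq1}(1-q^m)$. The disk amplitudes are polynomials in $q$. The solution of the loop equations expresses every other $W_g$ as a polynomial in $(1-q)^{-1/2}$, $(q;q)_\infty^{-3}$ and finitely many $e_k$~\cite{ACKM,Okuyama}. All these functions are analytic for $|q|<1$. The chord sums therefore converge for $0<q<1$, and each nonempty one defines a probability measure on discrete geometries. By contrast, the sum over maps fails to converge absolutely for $q$ near one, even on the disk~\cite{Budd}.

The same corollary interprets the discrete volumes of Ref.~\cite{Okuyama}. For $2g-2+s>0$ and $n_j\geq1$, we normalize them by
\begin{equation}
\Bigl\langle\prod_{j=1}^s\frac2{n_j}\Tr T_{n_j}\Bigl(\frac{\sqrt{1-q}}2H\Bigr)\Bigr\rangle_{c,\ \mathrm{genus}\ g}
=\bigl[N(q;q)_\infty^3\bigr]^{2-2g-s}N_{g,s}(n_1,\dots,n_s).
\end{equation}
Bouttier, Guitter and Miermont showed that such Chebyshev correlators count maps with geodesic boundaries~\cite{BGM}. In our normalization, the generating function of these maps is the coefficient of $N^{2-2g-s}$ on the left, multiplied by $\prod_jn_j(1-q)^{-n_j/2}$. Having geodesic boundaries is a property of the length function. Consequently,
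\begin{equation}\label{volumes}
N_{g,s}(n_1,\dots,n_s)=(q;q)_\infty^{3(2g-2+s)}\prod_{j=1}^s\frac{(1-q)^{n_j/2}}{n_j}\ \sum_\gamma q^{\crs(\gamma)},
\end{equation}
where $\gamma$ runs over the orbits of filling diagrams in which no open chord is homotopic into the boundary. At $q=0$, only disjoint arcs survive, and Eq.~\eqref{volumes} becomes Norbury's count of lattice points in moduli space~\cite{Norbury}.

\section{Cylinder and pair of pants}\label{sec:planar}
A planar map with two legs is a map on the cylinder with one leg on each circle. Up to Dehn twists, a chord diagram on this surface has one open chord and some number $n\geq0$ of closed chords around the cylinder. Each closed chord crosses the open chord once, so $\crs(\gamma)=n$. A path between the two circles must cross all closed chords and can avoid the open one, so the geodesic distance between the legs is also $n$.

There is thus exactly one chord diagram at each distance. By Corollary~\ref{correlators}, the generating function of two-legged maps at distance $n$ is
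\begin{equation}
G_n=q^n.
\end{equation}
This is the chord explanation of $b_{n+1}^2-b_n^2=q^n$ sought in Ref.~\cite{Qu}.

The Lanczos coefficients also count closed chords directly. Let $\Sigma$ be the thickening of a trivalent ribbon graph, without legs. Closed chords correspond to primitive closed walks without backtracking. Fix the number $n_e$ of passages along each edge. This determines the number $m_c$ of turns through each corner, which we assume to be nonnegative integers. Place a junction on each edge and a band in each corner. This network has no crossings, and it is taut because the universal cover of the graph is a tree. Replacing every length function in Lemma~\ref{network} by $1$ gives
\begin{equation}\label{product}
\sum_{\gamma\ \text{with given }(n_e)}q^{\crs(\gamma)}
=\frac{\prod_{\text{edges}}h_{n_e}}{\prod_{\text{corners}}h_{m_c}},
\qquad h_n=b_1^2\cdots b_n^2.
\end{equation}
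This sum includes non-filling diagrams and is not divided by the mapping class group.

The pair of pants is the thickening of the planar theta graph. Its two vertices have the same corner numbers $x,y,z$, so the right-hand side of Eq.~\eqref{product} is
\begin{equation}\label{theta}
\frac{h_{x+y}}{h_xh_y}\,\frac{h_{y+z}}{h_yh_z}\,\frac{h_{z+x}}{h_zh_x}.
\end{equation}
A peripheral chord, meaning one parallel to a boundary, raises one of $x,y,z$ by one and adds no crossings. Eq.~\eqref{theta} therefore counts the diagrams without peripheral chords whose corner numbers are at most $x,y,z$. Each of its factors is a $q$-binomial coefficient and tends to $1/(q;q)_\infty$ as $x,y,z\to\infty$. We conclude that
\begin{equation}\label{pants}
\sum_\gamma q^{\crs(\gamma)}=\frac1{(q;q)_\infty^3}=1+3q+9q^2+22q^3+51q^4+\cdots,
\end{equation}
where $\gamma$ runs over all multisets of non-peripheral primitive closed curves on a pair of pants. The term $3q$ counts the three figure-eight curves. The factor $(q;q)_\infty^{-3}$, which accompanies each unit of negative Euler characteristic in the matrix model, is thus the partition function of closed chords on one pair of pants.

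\section{Closed surfaces}\label{sec:closed}
Let $\Sigma$ be closed of genus $g\geq2$. Let $A_g(k)$ be the number of mapping class orbits of filling multisets of primitive curves with $k$ crossings, each counted with weight $1/|\Stab\gamma|$.

We use the following form of the free energy of a one-cut model with even potential~\cite{ACKM,Eynard}. Let $B_{2g}$ be the Bernoulli number. After the Gaussian value $B_{2g}/(4g(g-1))$ is added to $F_g$, the result is $M(2)^{2-2g}$ times a universal polynomial $P_g(e_1,\dots,e_{3g-3})$. This polynomial has rational coefficients and degree $3g-3$ when $e_k$ is given degree $k$. Corollary~\ref{correlators} therefore gives
\begin{equation}\label{closedformula}
\frac{B_{2g}}{4g(g-1)}+\sum_{k\geq1}A_g(k)\,q^k=\frac{P_g(e_1,\dots,e_{3g-3})}{(q;q)_\infty^{6g-6}}.
\end{equation}
The $e_k$ are MacMahon's divisor series, which are quasimodular forms of mixed weight~\cite{AR}.

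In genus two, the formula of Ref.~\cite{ACKM} becomes
\begin{equation}
P_2=-\frac1{240}+\frac{e_1}{40}+\frac{e_2}{12}-\frac{9e_1^2}{80}
+\frac{21e_1^3}5-\frac{29e_1e_2}4+\frac{35e_3}{12},
\end{equation}
and hence
\begin{equation}\label{genustwo}
\sum_kA_2(k)\,q^k=\frac{15}4\,q^3+\frac{823}{16}\,q^4+\frac{1959}5\,q^5+\cdots.
\end{equation}
The terms of order $q$ and $q^2$ cancel, as they must, since filling a surface of genus two requires three crossings. The first coefficient is $45/12$, corresponding to the $45$ rooted four-valent maps with three vertices and one face. The second equals $\frac{2007}{16}-45-\frac{45}2-\frac{13}2$. This is the weighted number of four-valent maps with four vertices, less those with a monogon, those with a bigon, and one from each pair related by a triangle move.

We next determine the growth of $A_g(k)$. The terms of top degree in $P_g$ are two copies of the Kontsevich--Witten free energy, one for each spectral edge~\cite{ACKM}. At $e_k=\pi^{2k}/(2k+1)!$, the local spectral curve is $x=z^2$, $y=\sin(2\pi z)/2\pi$. This is the Weil--Petersson curve of Ref.~\cite{EO} with $y$ doubled. The top-degree terms therefore take the value $2^{3-2g}V_g$, where $V_g$ is the orbifold volume of moduli space. In genus two they give $43\pi^6/4320$, in agreement with $V_2=43\pi^6/2160$.

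Put $q=e^{-\epsilon}$ and let $\epsilon\to0$ in a sector $|\arg\epsilon|\leq\theta<\pi/2$. Dominated convergence gives $\epsilon^{2k}e_k\to\pi^{2k}/(2k+1)!$, while $(q;q)_\infty\sim\sqrt{2\pi/\epsilon}\,e^{-\pi^2/6\epsilon}$. Thus
\begin{equation}
F_g\sim2^{3-2g}\,V_g\,(2\pi\epsilon)^{3-3g}\,e^{\pi^2(g-1)/\epsilon}.
\end{equation}
On the rest of the circle of radius $|q|$, the factor $1/(q;q)_\infty$ is exponentially smaller than at $|q|$, as in the Hardy--Ramanujan method. The numerator of Eq.~\eqref{closedformula} grows at most polynomially there, because $|e_k(q)|\leq e_k(|q|)$. Cauchy's integral is therefore dominated by the saddle at $\epsilon=\pi\sqrt{(g-1)/k}$. For fixed $g$ and $k\to\infty$, we obtain
\begin{equation}\label{asymptotic}
A_g(k)\sim\frac{V_g\,(g-1)^{1/4}}{4^{g-1}\,k^{3/4}}
\left(\frac{k}{4\pi^4(g-1)}\right)^{\frac{3g-3}2}e^{2\pi\sqrt{(g-1)k}}.
\end{equation}
This also fixes the growth rate for single curves, which Ref.~\cite{AS} left between two constants.

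\begin{corollary}\label{types}
Fix $g\geq2$. Let $O_g(k)$ be the number of mapping class orbits of primitive closed curves with at most $k$ self-crossings on the closed oriented surface of genus $g$. As $k\to\infty$,
\begin{equation}
\log O_g(k)\sim2\pi\sqrt{(g-1)k}.
\end{equation}
\end{corollary}

\begin{proof}
For filling curves, the upper bound follows from Eq.~\eqref{asymptotic}, since finite subgroups of $\Mod(\Sigma)$ have order at most $84(g-1)$. Simple curves form finitely many orbits.

Any other curve fills a subsurface $Y$ with boundary and with $1\leq|\chi(Y)|\leq2g-2$. There are finitely many such subsurfaces up to mapping classes. Regard the boundaries of $Y$ as punctures, and build an ideal triangulation one arc at a time. At each step, the arcs already chosen divide a taut drawing of the curve into $O(k)$ segments. A shortest new essential arc in their complement crosses each segment at most twice. Up to mapping classes, the curve thus has $n_e=O(k)$ on one of finitely many dual ribbon graphs. This leaves polynomially many choices of $(n_e)$.

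Each graph has $3|\chi(Y)|$ edges. The square of the right-hand side of Eq.~\eqref{product} is a product of $q$-binomial coefficients, one for each half-edge. For $q=e^{-\epsilon}$ with $\epsilon>0$, each is at most $1/(q;q)_\infty\leq e^{\pi^2/6\epsilon}$. The number of curves with given $(n_e)$ and at most $k$ crossings is therefore at most
\begin{equation}
\min_{\epsilon>0}\exp\left(k\epsilon+\frac{\pi^2|\chi(Y)|}{2\epsilon}\right)\leq e^{2\pi\sqrt{(g-1)k}}.
\end{equation}

For the lower bound we follow the approach of Ref.~\cite{AS}. Fix a hyperbolic metric. The number of primitive closed geodesics of length between $L/2$ and $L$ is of order $e^L/L$. After normalization, all but a vanishing fraction lie in any given neighborhood of the Liouville current~\cite{Lalley}. By continuity of the intersection number~\cite{Bonahon}, such a geodesic has at most $(1+o(1))L^2/(4\pi^2(g-1))$ self-crossings. Its intersection number with any closed geodesic is also uniformly comparable to $L$ times the length of that geodesic. A mapping class that sends one of these curves to another thus distorts all hyperbolic lengths by a bounded factor, and so belongs to a fixed finite set. This gives at least a constant times $e^L/L$ orbits, as required.
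\end{proof}

\section{Conclusions and outlook}\label{sec:outlook}
We have extended the chord rules of the DSSYK matrix model from the disk to all admissible surfaces. The only new objects are closed chords, and they carry no weight beyond a factor $q$ for each crossing. The identity~\eqref{maineq} holds separately for each assignment of geodesic lengths. It replaces the signed sum over Feynman diagrams by a positive sum over discrete geometries, which converges at each genus for $0<q<1$.

The Lanczos coefficients enter through the strips between parallel geodesics. The product of their squares lifts to the box~\eqref{box}, whose inverse glues geodesic arcs. The same boxes give the product formula~\eqref{product} for curves counted by crossings. On the cylinder, the difference $b_{n+1}^2-b_n^2$ is the weight of a single chord diagram. On closed surfaces, the matrix model yields the exact count~\eqref{closedformula} and its asymptotics~\eqref{asymptotic}.

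Several questions remain open. The appearance of $V_g$ suggests that a random chord diagram, suitably rescaled, converges as $q\to1$ to the Liouville current of a Weil--Petersson random surface. We have established agreement of the total weights, but not this convergence. It would also be useful to add matter chords with independent crossing weights, and to compare the shortest wormhole at higher genus with the spread complexity at finite $N$. Finally, our results concern the matrix model genus by genus. They address neither the sum over all genera nor the finite-size corrections of the SYK Hamiltonian itself, in which a role for closed chords has yet to be identified.

\end{document}
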